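# Exact training of the truncated squared hinge loss SVM in polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support vector machine; Truncated squared hinge loss; Kernel methods; Global optimality; Computational complexity

## Abstract

Support vector machines (SVM) with truncated losses resist outliers, but they are nonconvex, and the known exact methods take time exponential in the dimension or the sample size. We prove that this cost is avoidable for the truncated squared hinge loss ($L_{ts}$-SVM). For every fixed normalized regularization parameter $\lambda$, an exact global minimizer can be computed in deterministic polynomial time. This holds for every training set, in every dimension and for every bounded kernel. With $m$ samples of norm at most $R$ and $\rho=R^2/\lambda$, the time is $m^{O(1+\rho)}$ times a polynomial in the input length. The order of the exponent is optimal under the exponential time hypothesis. The result depends on the precise form of the model. For fixed $\rho$, the problem becomes NP-hard if the offset is removed, if the squared hinge is replaced by the hinge, or if the loss is replaced by any continuously differentiable piecewise quadratic loss of the same shape.

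## 1. Introduction

The support vector machine of Cortes and Vapnik [1] classifies by the sign of an affine function. Let $\{(x_i,y_i):i\in[m]\}$, $m\ge2$, be a training set with labels $y_i\in\{-1,1\}$. The feature vectors $x_i$ lie in $\mathbb R^n$ or in the Hilbert space of a kernel. Given a loss $\ell$ and a parameter $\eta>0$, the soft-margin SVM is

$$\min_{w,b}\ \frac12\|w\|^2+\eta\sum_{i=1}^m\ell\big(1-y_i(\langle w,x_i\rangle+b)\big).\tag{1}$$

A convex loss makes (1) tractable, but lets one outlier contribute an arbitrarily large penalty. A bounded loss removes this defect at the price of convexity. This paper asks whether global optimality must be given up as well.

### 1.1. Related work

We group earlier work by the guarantee it provides.

a) Convex losses. For the hinge and squared hinge losses, (1) is a convex quadratic program. Such programs can be solved exactly in polynomial time [2].

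b) Local methods for truncated losses. The truncated hinge, or ramp, loss is usually treated by the concave-convex procedure [3,4]. Wang, Li and Wang [5] studied the truncated squared hinge loss. They showed that its proximal stationary points are local minimizers, and designed an ADMM with working sets to find them. Local optimality alone is a weak guarantee: the constant classifier $(w,b)=(0,2)$ is a local minimizer for every training set.

c) Exact methods. Brooks [6] solved the ramp loss SVM by integer programming. Enumeration of linear dichotomies gives exact algorithms for saturated regression losses [7] and for the 0-1 loss [8]. Enumeration takes time $m^{O(n)}$, and for a nonsingular kernel matrix all $2^m$ dichotomies occur.

d) Dimension-free approximation. For a fixed margin, one can efficiently find a halfspace whose number of errors competes with the least number of margin errors [9,10]. For Lipschitz losses and bounded norms, the empirical risk can be minimized to accuracy $\varepsilon$ in time exponential in $1/\varepsilon^2$, up to logarithmic factors [11,12]. Polynomial dependence on $1/\varepsilon$ is obtained in [11] for the sigmoid, using predictors outside the original class. None of these methods gives an exact minimizer in polynomial time.

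### 1.2. Truncated squared hinge loss SVM in kernel form

The loss of [5] is $\ell_{ts}(r):=\min\{1,r_+^2\}$. It is differentiable at $r=0$ and has a concave kink at $r=1$. Put

$$\phi(u):=\ell(1-u),\qquad z:=(w,b),\qquad s_i(z):=\langle w,x_i\rangle+b,\qquad\lambda:=\frac1{2\eta m}.$$

Dividing (1) by $\eta m$ gives

$$\min_z\ F(z):=\lambda\|w\|^2+\frac1m\sum_{i=1}^m\phi(y_is_i(z)).\tag{2}$$

With $\ell=\ell_{ts}$, this is the $L_{ts}$-SVM. The input consists of the labels, a rational $\lambda$ and the rational Gram matrix $(\langle x_i,x_j\rangle)$, so the linear and kernel forms are both covered. An exact solution consists of $b$ and the coefficients of $w$ in terms of the $x_i$. Our complexity parameter is

$$\rho:=\max_i\|x_i\|^2/\lambda.$$

Every minimizer has $\lambda\|w\|^2\le F(0)=1$, so $\rho$ bounds the squared ratio of radius to margin. For a normalized kernel, $\rho=1/\lambda$.

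The paper [5] ends with two questions. Does the nonsmooth loss have any advantage over a smooth loss of similar shape? Do the advantages of the approach persist in kernel form? We answer both affirmatively for the problem of exact training.

### 1.3. Our contributions

(i) Global optimality theory. At a global minimizer, the $j$th smallest absolute score is at least $j/(4m)$ (Theorem 3.1). The near-minimizers have the packing numbers of a set of dimension $O(1+\rho)$, whatever the dimension of the data (Corollary 3.1). Both facts come from varying the offset $b$.

(ii) An exact polynomial-time algorithm. A global minimizer is computed deterministically in time $m^{O(1+\rho)}\operatorname{poly}(\mathcal L)$, where $\mathcal L$ is the input length (Theorems 4.2 and 4.3). Nothing is assumed about the distribution of the data or the number of outliers.

(iii) An advantage of nonsmoothness. For fixed $\rho$, exact training is NP-hard for every continuously differentiable piecewise quadratic loss of the same shape (Theorem 5.2). It is also NP-hard for the ramp loss, and for $\ell_{ts}$ without an offset (Theorem 5.1).

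(iv) A matching lower bound. Under the exponential time hypothesis (ETH), the exponent cannot be reduced to $o(\rho)$ (Theorem 5.3).

### 1.4. Organization

Section 2 introduces a norm and a working set operator. Section 3 develops the optimality theory. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.5. Notation

| Notation | Description |
|---|---|
| $[m]$, $t_+$ | $\{1,\dots,m\}$ and $\max\{t,0\}$ |
| $\mathcal Z$ | $\operatorname{span}\{x_1,\dots,x_m\}\times\mathbb R$, which contains every minimizer |
| $e$ | the offset direction $(0,1)\in\mathcal Z$ |
| $F^*$ | the optimal value of (2) |
| $r_0$ | the least power of two that is at least $6\sqrt{1+\rho}$ |
| $r_k$ | $2^{-k}r_0$ |

In Sections 2–4 the loss is $\ell_{ts}$.

## 2. Preliminaries

In this section we write $F$ as a squared norm minus a convex function.

### 2.1. Ridge norm and leverage

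**Definition 2.1.** Equip $\mathcal Z$ with the Euclidean norm

$$\|z\|_\lambda^2:=\lambda\|w\|^2+\frac1m\sum_{i=1}^ms_i(z)^2.$$

Define $a_i\in\mathcal Z$ by $s_i(z)=\langle a_i,z\rangle_\lambda$ for all $z$, and let $D:=\max_i\|a_i\|_\lambda^2$.

Thus $D$ is $m$ times the largest leverage score of ridge regression with an intercept; compare [13]. Note that $\|e\|_\lambda=1$ and $s_i(e)=1$ for all $i$.

**Lemma 2.1.** *We have $1\le D\le\min\{m,1+4\rho\}$. Problem (2) has a global minimizer $z^*$ with $\|z^*\|_\lambda\le r_0/2$.*

**Proof.** We have $\|a_i\|_\lambda^2=\max_{z\ne0}s_i(z)^2/\|z\|_\lambda^2$. This is at most $m$, and taking $z=e$ shows that it is at least 1. Let $\bar x$ and $\bar s$ be the averages of the $x_i$ and the $s_i(z)$. Since $s_i(z)=\bar s+\langle w,x_i-\bar x\rangle$, the Cauchy–Schwarz inequality gives

$$s_i(z)^2\le(1+4\rho)(\bar s^2+\lambda\|w\|^2)\le(1+4\rho)\|z\|_\lambda^2.$$

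If $F(z)\le1$, then $|\langle w,x_i\rangle|\le\sqrt\rho$ for all $i$. Projecting $b$ onto $[-1-\sqrt\rho,1+\sqrt\rho]$ then changes no loss. By compactness there is a minimizer with $\|z^*\|_\lambda^2\le1+(1+2\sqrt\rho)^2\le9(1+\rho)$. □

### 2.2. Working set operator

Let $g_i(s):=s^2-\phi(y_is)$. In terms of $u=y_is$,

$$g_i(s)=\begin{cases}u^2-1,&u\le0,\\2u-1,&0<u<1,\\u^2,&u\ge1.\end{cases}$$

Differentiation shows that $g_i(s)-|s|$ is convex, and hence so is $g_i$. Therefore

$$F(z)=\|z\|_\lambda^2-G(z),\qquad G(z):=\frac1m\sum_{i=1}^mg_i(s_i(z))\ \text{ is convex}.\tag{3}$$

**Definition 2.2.** Let $\pi_i(s):=y_i$ if $0<y_is<1$, and $\pi_i(s):=s$ otherwise. The working set operator is

$$T(z):=\frac1m\sum_{i=1}^m\pi_i(s_i(z))\,a_i.$$

The point $T(z)$ is a ridge regression fit. The targets are the labels on the working set $\{i:0<y_is_i(z)<1\}$ and the current scores elsewhere. Since $2\pi_i(s)\in\partial g_i(s)$, we have $2T(z)\in\partial G(z)$. Thus $T$ is one step of the DC algorithm [14] for (3), and it has the usual descent property.

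**Lemma 2.2.** *For every $z\in\mathcal Z$ and every global minimizer $z^*$,*

$$\|T(z)-z\|_\lambda^2\le F(z)-F^*\le\|z-z^*\|_\lambda^2.\tag{4}$$

*In particular, $T(z^*)=z^*$.*

**Proof.** The subgradient inequality for $G$ reads

$$F(z')\le F(z)+\|z'-T(z)\|_\lambda^2-\|z-T(z)\|_\lambda^2.$$

Taking $z'=T(z)$ proves the first inequality, which implies $T(z^*)=z^*$. Replacing $(z,z')$ by $(z^*,z)$ then proves the second. □

## 3. Global optimality theory of $L_{ts}$-SVM

Global optimality limits the curvature of $G$ in each direction. A change of the offset moves all scores at once, so this one direction limits the total curvature of all the $g_i$. We first apply this observation to the kinks. The argument resembles the stability bounds for pseudogaps in glassy systems [15].

**Theorem 3.1** (Margin condition). *At a global minimizer $z^*$, the $j$th smallest of the numbers $|s_i(z^*)|$ is at least $j/(4m)$.*

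**Proof.** Let $t>0$. Convexity of $g_i(s)-|s|$ gives

$$g_i(s+t)+g_i(s-t)-2g_i(s)\ge2(t-|s|)_+.$$

Substituting this and (3) into $F(z^*+te)+F(z^*-te)\ge2F^*$, we obtain

$$\sum_{i=1}^m(t-|s_i(z^*)|)_+\le mt^2.$$

Small values of $t$ show that no score vanishes. If $\tau>0$ is the $j$th smallest absolute score, then $t=2\tau$ gives $j\tau\le4m\tau^2$. □

Next we compare the offset direction with a random direction. Let $\xi$ be a standard Gaussian vector in $(\mathcal Z,\|\cdot\|_\lambda)$. Its expected squared norm can be as large as $m+1$. The following theorem shows that, around a near-minimizer, one application of $T$ reduces this to $O(D)$.

**Theorem 3.2** (Stability under noise). *For every $z\in\mathcal Z$ and $\sigma>0$,*

$$\mathbb E\|T(z+\sigma\xi)-z\|_\lambda^2\le2(F(z)-F^*)+4\sigma^2D.\tag{5}$$

**Proof.** Put $\varepsilon=F(z)-F^*$, $v=\sigma\xi$ and $p=T(z+v)$. Then

$$\begin{aligned}\|p-z\|_\lambda^2&=\|p-(z+v)\|_\lambda^2+2\langle p,v\rangle_\lambda+\|z\|_\lambda^2-\|z+v\|_\lambda^2\\&\le\varepsilon+G(z)-G(z+v)+2\langle p,v\rangle_\lambda\\&\le\varepsilon+G(z)-2G(z+v)+G(z+2v).\end{aligned}$$

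The first inequality is (4) at $z+v$, and the second uses $2p\in\partial G(z+v)$. Jensen's inequality gives $\mathbb EG(z+v)\ge G(z)$, so

$$\mathbb E\|p-z\|_\lambda^2\le\varepsilon+\mathbb EG(z+2v)-G(z).\tag{6}$$

Each $s_i(2v)$ is a centered Gaussian variable with variance at most $4\sigma^2D$. The expectation of a convex function of such a variable is nondecreasing in the variance. Apply this to each term of $G$, with a scalar $\zeta\sim N(0,4\sigma^2D)$:

$$\mathbb EG(z+2v)\le\mathbb EG(z+\zeta e)\le\mathbb E\|z+\zeta e\|_\lambda^2-F^*=G(z)+\varepsilon+4\sigma^2D.$$

Together with (6), this proves (5). □

Now consider the iteration

$$z^0=0,\qquad z^{j+1}=T(z^j+\sigma_j\xi^j),\qquad\sigma_j^2:=\frac{r_j^2}{32D},\tag{7}$$

where the $\xi^j$ are independent copies of $\xi$. It approaches every near-minimizer with a probability that does not depend on the dimension.

**Theorem 3.3** (Reachability). *Let $k\ge1$, $\|z\|_\lambda\le r_0$ and $F(z)\le F^*+r_k^2/4$. Then*

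$$\mathbb P\big(\|z^k-z\|_\lambda\le2r_k\big)\ge\exp(-23Dk).$$

**Proof.** Let $\mathbb P$ be the law of the points $v^j=z^j+\sigma_j\xi^j$, $0\le j<k$. Let $\widetilde{\mathbb P}$ be the law under which the $v^j$ are independent with distributions $N(z,\sigma_j^2I)$. Under both laws put $z^0=0$ and $z^{j+1}=T(v^j)$. By Theorem 3.2,

$$\widetilde{\mathbb E}\|z^{j+1}-z\|_\lambda^2\le r_k^2/2+r_j^2/8\le r_{j+1}^2,\qquad0\le j<k.$$

Also $\|z^0-z\|_\lambda\le r_0$. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\sum_{j=0}^{k-1}\frac{\widetilde{\mathbb E}\|z^j-z\|_\lambda^2}{2\sigma_j^2}\le16Dk.$$

Let $\mathcal E$ be the event in the statement. Markov's inequality gives $\widetilde{\mathbb P}(\mathcal E)\ge3/4$. By the data processing inequality,

$$16Dk\ge\widetilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2.$$

Since $Dk\ge1$, it follows that $\log(1/\mathbb P(\mathcal E))\le23Dk$. □

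**Corollary 3.1** (Packing bound). *A set of points that satisfy the hypotheses of Theorem 3.3, and whose pairwise distances exceed $4r_k$, has at most $\exp(23Dk)$ elements.*

**Proof.** The corresponding events in Theorem 3.3 are disjoint. □

This bound allows a deterministic algorithm to keep a representative of every promising region at each scale.

## 4. Exact algorithm for $L_{ts}$-SVM

It remains to pass from one scale to the next. We show that, near a global minimizer, the error of $T$ can be corrected using only $O(D)$ samples.

**Theorem 4.1.** *Let $z^*$ be a global minimizer, let $r>0$, and suppose $\|z-z^*\|_\lambda\le r$. For every integer $N\ge1$ there are $v_1,\dots,v_N\in\{\pm a_1,\dots,\pm a_m\}$ such that*

$$\Big\|T(z)+\frac{2r}N\sum_{j=1}^Nv_j-z^*\Big\|_\lambda^2\le\frac{4r^2D}N.$$

**Proof.** Put $s_i^*=s_i(z^*)$ and

$$B_i(t):=g_i(s_i^*+t)-g_i(s_i^*)-2\pi_i(s_i^*)t.$$

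Each $B_i$ is convex and nonnegative. Since $T(z^*)=z^*$, every $v\in\mathcal Z$ satisfies

$$\frac1m\sum_iB_i(s_i(v))=\|v\|_\lambda^2-\big(F(z^*+v)-F^*\big)\le\|v\|_\lambda^2.\tag{8}$$

Now take $v=z-z^*$ and $\delta_i=\pi_i(s_i^*)-\pi_i(s_i(z))$. Then $-2\delta_i\in\partial B_i(s_i(v))$, so

$$2r|\delta_i|\le B_i(s_i(v)+r)+B_i(s_i(v)-r).$$

Averaging over $i$ and applying (8) to $v\pm re$ gives

$$\frac{2r}m\sum_i|\delta_i|\le\|v+re\|_\lambda^2+\|v-re\|_\lambda^2\le4r^2.$$

Hence $z^*-T(z)=\frac1m\sum_i\delta_ia_i$ lies in the convex hull of the points $\pm2ra_i$.

We finish with Maurey's argument [16]. Draw $N$ of these points independently from a distribution with mean $z^*-T(z)$. Their average has mean squared error at most $4r^2D/N$, so some outcome satisfies the bound. □

### 4.1. Framework

For $S\subseteq[m]$, define the convex function

$$F_S(z):=\lambda\|w\|^2+\frac1m\sum_{i\in S}(1-y_is_i(z))_+^2+\frac{m-|S|}m.$$

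Then $F_S\ge F$, with equality at $z$ when $S=S(z):=\{i:y_is_i(z)>0\}$. Minimizing $F_S$ is an ordinary squared hinge loss SVM problem.

Let $N:=\lceil3200D\rceil$, and let $q$ be the least positive integer with $r_q\le1/(24m^2)$. All distances below are measured in $\|\cdot\|_\lambda$.

**Algorithm 1.** Exact solution of problem (2).

1. Set $Z_0=\{0\}$.
2. For $k=1,\dots,q$:
   - Form all points $T(z)+\frac{20r_k}N\sum_{j=1}^Nv_j$ with $z\in Z_{k-1}$ and $v_j\in\{\pm a_1,\dots,\pm a_m\}$. Let $C_k$ consist of those of norm at most $r_0$.
   - Let $C_k'=\{z\in C_k:F(z)\le\min_{C_k}F+r_k^2/8\}$.
   - Greedily select a maximal subset $Z_k\subseteq C_k'$ whose pairwise distances exceed $4r_k$.
3. For each $z\in Z_q$, compute a minimizer of $F_{S(z)}$. Among these minimizers, return one with the least value of $F$.

### 4.2. Convergence to a global minimizer

**Theorem 4.2** (Global optimality). *Algorithm 1 returns a global minimizer of (2). Moreover, $|Z_k|\le\exp(23Dk)$ for all $k$.*

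**Proof.** Fix $z^*$ as in Lemma 2.1. We prove by induction that $Z_k$ contains a point within $5r_k$ of $z^*$. This holds for $k=0$.

Suppose it holds for $k-1$. By Theorem 4.1 with $r=10r_k$, one of the points $\bar z$ formed in round $k$ satisfies

$$\|\bar z-z^*\|_\lambda^2\le400r_k^2D/N\le r_k^2/8.$$

Its norm is at most $r_0/2+r_k\le r_0$, and (4) gives $F(\bar z)\le F^*+r_k^2/8$. Thus $\bar z\in C_k'$. By maximality, some point of $Z_k$ is within $4r_k$ of $\bar z$, and hence within $5r_k$ of $z^*$. This completes the induction.

Since $\bar z\in C_k$, every point of $C_k'$ has value at most $F^*+r_k^2/4$. Corollary 3.1 therefore bounds $|Z_k|$.

Finally, let $z\in Z_q$ be within $5r_q$ of $z^*$. Since $D\le m$,

$$|s_i(z)-s_i(z^*)|\le5r_q\sqrt D<\frac1{4m},\qquad i\in[m].$$

Theorem 3.1 gives $S(z)=S(z^*)$. Any minimizer $\hat z$ of $F_{S(z)}$ then satisfies

$$F(\hat z)\le F_{S(z)}(\hat z)\le F_{S(z^*)}(z^*)=F^*.\qquad\square$$

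### 4.3. Polynomial computational complexity

**Theorem 4.3.** *Algorithm 1 uses $(m(1+\rho))^{O(D)}\operatorname{poly}(\mathcal L)$ bit operations. In particular, an exact global minimizer of the $L_{ts}$-SVM, in linear or kernel form, can be computed in deterministic time*

$$m^{O(1+\rho)}\operatorname{poly}(\mathcal L).$$

*The implied constants are absolute.*

**Proof.** Gaussian elimination selects a basis among the $x_i$ and computes the $a_i$ and $D$ in rational form. We have $q=O(\log(m(1+\rho)))$. By Theorem 4.2, each round forms at most

$$(2m)^N\exp(23Dq)=(m(1+\rho))^{O(D)}$$

points. The greedy selection uses at most quadratically many comparisons of squared distances.

The map $T$ is piecewise affine, and the coefficients of all its pieces have polynomial length over one common denominator. Each round therefore adds only polynomially many bits to the coordinates. Each problem in Step 3 is a rational convex quadratic program, and is solved exactly in polynomial time [2].

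For $\rho\le m$, the second bound follows from $D\le1+4\rho$. For $\rho>m$, it suffices to minimize $F_S$ for all $2^m$ sets $S$. □

**Remark 4.1.** Iteration (7) is itself a randomized exact method. By Theorems 3.1 and 3.3, $q$ noisy ridge regressions followed by the minimization of $F_{S(z^q)}$ give a global minimizer with probability at least $\exp(-23Dq)$. For $\varepsilon\le1/2$, one may instead stop at the first $k$ with $4r_k^2\le\varepsilon$. By (4), the best of $((1+\rho)/\varepsilon)^{O(D)}$ runs is then $\varepsilon$-optimal with probability at least $0.99$.

**Remark 4.2.** The proofs also apply to kernel ridge regression with an intercept and the truncated least squares loss $\min\{1,(s-y_i)^2\}$, where $|y_i|\le Y$. Here $g_i(s)=\max\{s^2-1,2y_is-y_i^2\}$ is convex, and its slope jumps by 2 at $y_i\pm1$. The proof of Theorem 3.1 keeps each optimal score at distance at least $1/(4m)$ from these kinks. After increasing $r_0$ by $O(Y)$ and taking $S(z)=\{i:|s_i(z)-y_i|<1\}$, we obtain an exact minimizer in time $(m(1+\rho+Y))^{O(D)}\operatorname{poly}(\mathcal L)$.

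## 5. Complexity comparisons

We now compare the $L_{ts}$-SVM with its closest relatives, and then show that the exponent in Theorem 4.3 has the right order. All lower bounds concern computing the optimal value, so they also apply to computing a minimizer.

### 5.1. Construction of instances

We specify an instance by a rational positive definite form $P(w)$ in place of $\lambda\|w\|^2$, and by linear functionals $x_i(w)$ with masses summing to 1. The masses will have a polynomially bounded common denominator, so they can be realized by repeating samples. This gives (2) with $\lambda=1$, Gram matrix $(x_i^\top P^{-1}x_j)$ and

$$\rho=\max_i\max_{w\ne0}x_i(w)^2/P(w).$$

Such an instance also has a linear form. An $LDL^\top$ factorization gives rational feature vectors in polynomial time, because binary expansion writes each pivot $c/d=cd/d^2$ as a short sum of rational squares.

A *mirrored point* $x$ is the pair of samples $(x,1)$ and $(-x,-1)$, sharing its mass equally. A *balanced point* $x$ is the pair of mirrored points $\pm x$, again with equal shares. With $u=x(w)$, their losses per unit mass are

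$$\bar\phi(u,b):=\tfrac12[\phi(u+b)+\phi(u-b)],\qquad\chi(u,b):=\tfrac12[\bar\phi(u,b)+\bar\phi(-u,b)].$$

For $\ell_{ts}$ we always have $\chi(u,b)\ge1-|u|-|b|$, and

$$\chi(u,b)=1-|u|-(|b|-|u|)_++\frac{u^2+b^2}2\qquad\text{if }|u|+|b|\le1.\tag{9}$$

To control the offset, we write $w=(\alpha,v)$ and use the *anchor*

$$A(\alpha,b):=\mu\alpha^2+\tfrac12\bar\phi(\alpha,b).$$

It consists of a term of $P$ and the mirrored point $\alpha$ with mass $1/2$. All unused mass is placed on the mirrored point $2\alpha$. The loss of that point is nonnegative, and it vanishes when $2\alpha-|b|\ge1$.

**Lemma 5.1.** *Let $\phi:\mathbb R\to[0,1]$ be continuous and nonincreasing, with $\phi(u)=\beta_1(1-u)_+^2$ for $u\ge c_1$, where $c_1<1$ and $\beta_1>0$ is rational. There are rationals $\mu>0$ and $\alpha_0\in(3/4,1)$ with the following property. On every sufficiently small closed square $U$ centered at $(\alpha_0,0)$, the unused mass has zero loss and*

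$$A(\alpha,b)=A(\alpha_0,0)+(\mu+\beta_1/2)(\alpha-\alpha_0)^2+\beta_1b^2/2.\tag{10}$$

*Outside $U$, we have $A\ge A(\alpha_0,0)+p_0$ for some $p_0=p_0(U)\in(0,1/2)$.*

**Proof.** Choose $\mu<\phi(c_1)/4$ so small that $\alpha_0:=\beta_1/(\beta_1+2\mu)$ exceeds $c_1$ and $3/4$. The assertions on $U$ follow by direct calculation. If $\alpha-|b|<c_1$, then

$$A(\alpha,b)\ge\phi(c_1)/4>\mu>A(\alpha_0,0).$$

On the convex set $\{\alpha-|b|\ge c_1\}$ the function $A$ is convex. Its values there outside $U$ are thus at least its minimum on the boundary of $U$. □

### 5.2. Comparisons with the offset-free and ramp loss models

The first reduction uses the known link between Max-Cut and the maximization of a sum of absolute values of linear forms; see, for example, [17]. Max-Cut is NP-hard on unweighted graphs [18].

**Theorem 5.1.** *There is an absolute constant $\rho_0$ such that the following problems are NP-hard on instances with $\rho\le\rho_0$:*

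*(i) problem (2) with $\ell=\ell_{ts}$ and $b$ fixed at 0;*

*(ii) problem (2) with the ramp loss $\ell(r)=\min\{1,r_+\}$ and free $b$.*

**Proof.** Take a graph on $N$ vertices with maximum cut size $c^*$. Let $x_j$ be the row of its signed incidence matrix belonging to vertex $j$, divided by $2N$. Then $\|x_j\|\le1/2$. For $0<\kappa\le1/N$,

$$\min_v\Big(\|v\|^2-\kappa\sum_j|x_j(v)|\Big)=-\frac{\kappa^2}4\max_{\sigma\in\{\pm1\}^N}\Big\|\sum_j\sigma_jx_j\Big\|^2=-\frac{\kappa^2c^*}{4N^2},\tag{11}$$

and the minimum is attained in the unit ball.

(i) Use no anchor. Take the balanced points $x_j$ with mass $1/N$ each, and let

$$P(v)=\|v\|^2-\frac1{2N}\sum_jx_j(v)^2\ge\frac12\|v\|^2.$$

A minimizer has $P(v)\le1$, so $\|v\|\le2$. On that ball, (9) shows that $F$ is 1 plus the function in (11) with $\kappa=1/N$.

(ii) Use the anchor with $\mu=1/16$, the form $P=\mu\alpha^2+\|v\|^2$, and the balanced points $x_j$ with mass $1/(16N)$ each. The value at $(\alpha,b,v)=(1,0,0)$ is $1/8$. If $\alpha\le|b|$, then $A\ge1/4$. Otherwise,

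$$A\ge\mu(2\alpha-1)+2\mu(1-\alpha+|b|)=A(1,0)+|b|/8.$$

Setting $b=0$ changes the loss of the balanced points by at most $|b|/16$. Hence $(\alpha,b)=(1,0)$ is optimal. A minimizer has $\|v\|\le1$, and $\chi(u,0)=1-|u|/2$ for $|u|\le1$. So $F^*$ is $1/8$ plus (11) with $\kappa=1/(32N)$.

In both cases $\rho$ is bounded and $F^*$ determines $c^*$. □

### 5.3. Comparisons with smooth losses

Call $\ell$ a *smooth truncated loss* if it satisfies the following conditions.

- It is continuously differentiable.
- It has finitely many quadratic pieces, with rational coefficients and breakpoints.
- It equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and increases strictly in between.

For example, take $r^2/(1-\tau)$ on $[0,1-\tau]$ and $1-(1-r)^2/\tau$ on $[1-\tau,1]$, with rational $\tau\in(0,1)$. These losses converge uniformly to $\ell_{ts}$ as $\tau\to0$.

The next proof uses iterated tent maps, as in [19]. The simulation of a circuit by quadratic terms at decreasing scales is in the spirit of [20].

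**Theorem 5.2.** *For every smooth truncated loss $\ell$, there is a constant $\rho_\ell$ such that (2) is NP-hard on instances with $\rho\le\rho_\ell$.*

**Proof.** We reduce from deciding whether a graph on $N$ vertices has a cut of size at least $k$.

(i) *Constants.* There are positive rationals $\beta_0$ and $c_0\le1$ with $\phi(u)=1-\beta_0u_+^2$ for $u\le c_0$. Lemma 5.1 also applies. Let $-2\beta<0$ be the least value of $\phi''$, attained on an open piece $I$. Since $\phi$ is continuously differentiable, $\phi(u)+\beta u^2$ is convex. Hence

$$\bar\phi(u,t)\ge\phi(u)-\beta t^2,\quad\text{with equality if }u\pm t\in I.\tag{12}$$

Fix a rational $c\in I$, and take a rational square $U$ so small that $c\alpha/\alpha_0\in I$ on $U$. Choose a positive integer $\theta$ such that

$$p:=(2/\beta+1/\beta_0)/\theta^2<\min\{p_0,\beta_1/(2\beta)\}.$$

All these constants depend only on $\ell$.

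(ii) *A circuit with two inputs.* For $t=(t_0,t_1)$, put $\xi_1=t_1$ and $\xi_{j+1}=2|\xi_j|-|t_0|$ for $j<2N$. Let $\sigma_i$ be the projection of $2\xi_{2i-1}$ onto $[-|t_0|,|t_0|]$. Define

$$o(t):=\sum_{\text{edges }ij}|\sigma_i-\sigma_j|-(2k-1)|t_0|.$$

If every cut has size less than $k$, then $o(t)\le0$, because a convex function on a cube is maximized at a vertex.

Conversely, let $\sigma^*\in\{\pm1\}^N$ define a cut of size at least $k$. Take $t_0=1$ and $\xi_{2N}=0$, and work backwards by $\xi_j=\pm(1+\xi_{j+1})/2$. Use the sign $+$ for even $j$ and the sign $\sigma_i^*$ for $j=2i-1$. All terms lie in $[-1,1]$, and the even-indexed terms are nonnegative. So $|\xi_{2i-1}|\ge1/2$, which gives $\sigma=\sigma^*$ and $o(t)\ge1$.

Absolute values and these projections can be written using positive parts. Thus $o$ is computed by polynomially many gates $h_j=(L_j)_+$, $j\in[J]$, where $L_j$ is a linear form in $t,h_1,\dots,h_{j-1}$. The output is a further linear form $L_{J+1}$.

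Put $M=2J+1$. Choose a rational $0<\delta\le c_0/(2\theta M)$ of the form $2d/(d^2-1)$, so that $\sqrt{1+\delta^2}$ is rational. Rescaling the gates and the output successively by positive rationals, we may assume that

$$\|L_j\|\le\delta\quad(j\le J+1),\qquad h_j=\Phi_j(t,h):=\frac{\delta}{1+\delta^2}(L_j)_+\quad(j\le J).$$

The coefficients still have polynomial length, and the sign of the output is unchanged.

(iii) *A piecewise quadratic form.* Now regard $v=(t,h)$ as free, and put

$$E_j:=h_j^2+(L_j-\delta h_j)_+^2-\frac{(L_j)_+^2}{1+\delta^2},\qquad Q(v):=\sum_{j=1}^JE_j-(L_{J+1})_+^2.$$

As a function of $h_j$, the term $E_j$ is $h_j^2$ plus a convex function. Its minimum is 0, attained at $\Phi_j$. Hence $E_j\ge(h_j-\Phi_j)^2$.

Let $h^*(t)$ be the true gate values. If $o(t)>0$, then $Q(t,h^*(t))<0$. Suppose instead that $o\le0$ everywhere. The map $\Phi(t,\cdot)$ has Lipschitz constant at most $\delta^2\sqrt J\le1/2$ and fixed point $h^*(t)$. Therefore

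$$(L_{J+1})_+\le\delta\|h-h^*(t)\|\le2\delta\|h-\Phi(t,h)\|\le\Big(\sum_jE_j\Big)^{1/2},$$

and $Q\ge0$. So $Q$ takes a negative value exactly when the required cut exists.

The identity $x_+^2=x^2-(-x)_+^2$ gives

$$Q(v)=P_1(v)-t_0^2-t_1^2-\sum_{i=1}^{M^2}(\Lambda_i(v))_+^2,\qquad P_1(v):=\|v\|^2+\sum_{j=1}^J(L_j-\delta h_j)^2.$$

Here the $\Lambda_i$ are the forms $\delta h_j-L_j$, $L_j/\sqrt{1+\delta^2}$ and $L_{J+1}$, padded with zeros. Each has norm at most $2\delta$.

(iv) *The SVM instance.* Use the anchor, the form $P=\mu\alpha^2+P_1(v)$, and the following mirrored points:

- the four points $c\alpha/\alpha_0\pm\theta t_0$ and $c\alpha/\alpha_0\pm\theta t_1$, with mass $1/(2\beta\theta^2)$ each;
- the points $\theta M\Lambda_i(v)$, with mass $1/(\beta_0\theta^2M^2)$ each.

Their total mass is $p$, and $\rho$ is bounded in terms of $\ell$ alone.

Since $p<p_0$, every minimizer has $(\alpha,b)\in U$. By (10) and (12), setting $b=0$ lowers $F$ by at least $(\beta_1/2-p\beta)b^2$. So every minimizer has $b=0$. It also has $\|v\|\le1$, and on that ball $|\theta M\Lambda_i(v)|\le c_0$.

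For $(\alpha,0)\in U$ and $\|v\|\le1$, inequality (12) now gives

$$F(\alpha,0,v)\ge F(\alpha,0,0)+Q(v),$$

with equality for small $v$. Let $F^\circ$ be the minimum of the quadratic $F(\alpha,0,0)$ over $(\alpha,0)\in U$, an explicit rational number. Since $Q$ is positively homogeneous of degree two, $F^*<F^\circ$ holds exactly when $Q$ takes a negative value. □

The gap in this reduction can be exponentially small. Theorem 5.2 therefore concerns exact training, and does not exclude efficient approximation for smooth losses.

### 5.4. Optimality of the exponent

ETH states that 3-SAT cannot be solved in time subexponential in the number of variables. It implies that $k$-Clique on $N$ vertices has no algorithm with time $f(k)N^{o(k)}$, for any computable $f$ [21]. We encode vertices by polygons in orthogonal planes, a device used in [22].

**Theorem 5.3.** *Under ETH, no algorithm computes the optimal value of the $L_{ts}$-SVM in time $f(\rho)\mathcal L^{o(\rho)}$, for any computable $f$.*

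**Proof.** Take a graph on $N$ vertices and $k\le N$, with $N$ large. We construct an instance with $\mathcal L=N^{O(1)}$ and $\rho=O(k)$. All implied constants, and the positive constants $c$ and $C$, are absolute.

(i) *A polygon.* Choose a centrally symmetric set $V$ of $2N$ rational points on the unit circle, with denominators $N^{O(1)}$ and consecutive arcs of length between $1/N$ and $4/N$. Each antipodal pair represents one vertex of the graph. Write the edge vectors of this polygon as $\pm2n_l/N$, $l\in[N]$, so that $1/4\le\|n_l\|\le2$.

The polygon is the sum of the segments $[-n_l/N,n_l/N]$. Hence $\frac1N\sum_l|\langle n_l,v\rangle|$ is its support function, and

$$\Delta(v)^2:=\operatorname{dist}(v,V)^2=\|v\|^2+1-\frac2N\sum_l|\langle n_l,v\rangle|.$$

Each $n_l$ is perpendicular to the radius through the midpoint of its arc. The $j$th midpoint on either side of $v^*\in V$ is at angular distance at least $j/(2N)$ from $v^*$. Consequently,

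$$\#\{l:|\langle n_l,v^*\rangle|\le t\}\le26Nt\qquad(v^*\in V,\ t\ge0).\tag{13}$$

(ii) *An instance with $(2N)^k$ minimizers.* Put $\kappa=1/100$ and

$$P_0(v):=\frac\kappa2\|v\|^2-\frac{\kappa^2}{2N}\sum_l\langle n_l,v\rangle^2\ge\frac\kappa4\|v\|^2,$$

$$H(v,b):=P_0(v)+\frac1N\sum_l\chi(\kappa\langle n_l,v\rangle,b).$$

Let $|b|\le\kappa$. For $\|v\|\le20$, formula (9) gives

$$H(v,b)=1-\frac\kappa2+\frac\kappa2\Delta(v)^2+\frac{b^2}2-\frac1N\sum_l\big(|b|-\kappa|\langle n_l,v\rangle|\big)_+.$$

By (13), the last average is at most

$$26|b|\big(|b|/\kappa+2\Delta(v)\big)\le\kappa\Delta(v)^2/4+Cb^2.$$

For $\|v\|>20$, we have $H\ge1+\kappa\|v\|^2/4-\kappa\|v\|-\kappa\ge1+\kappa\Delta(v)^2/16$. In both cases,

$$H(v,b)\ge1-\frac\kappa2+\frac\kappa{16}\Delta(v)^2-Cb^2,\tag{14}$$

with equality when $v\in V$ and $b=0$.

Apply Lemma 5.1 with $\beta_1=1$ and a square $U$ on which $|b|\le\kappa$. Fix a positive rational $p\le\min\{p_0/2,1/(4C)\}$. Let $F_0$ be the sum of the anchor, the loss of the unused mass, and $\frac pk\sum_{j=1}^kH(v_j,b)$, where $v_j\in\mathbb R^2$. By (10) and (14), its set of minimizers is

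$$Z^*=\{\alpha=\alpha_0,\ b=0,\ v_j\in V\text{ for all }j\},$$

and

$$F_0(z)-\min F_0\ge\begin{cases}(c/k)\operatorname{dist}(z,Z^*)^2,&(\alpha,b)\in U,\\p_0/2,&(\alpha,b)\notin U.\end{cases}\tag{15}$$

Here distance is Euclidean in the coordinates $(\alpha,b,v_1,\dots,v_k)$.

(iii) *Encoding the edges.* On $\mathbb R^4$, let $L(\xi)=\sum_{i=1}^4\gamma_0^i\xi_i$, where $1/\gamma_0$ is a sufficiently large fixed power of $N$. On $V\times V$ this form takes $4N^2$ distinct values $\tau_i\in[-1/10,1/10]$, separated by at least $\gamma:=\gamma_0^5$. Put $E_i=1$ if $\tau_i$ represents an adjacent pair of vertices, and $E_i=0$ otherwise.

The piecewise linear interpolant of the values $\tau_i^2+\gamma^2E_i$ is convex. Indeed, at each knot the first term raises the slope by at least $2\gamma$, and the second lowers it by at most $2\gamma$. Between the extreme knots, the interpolant therefore equals a constant plus $\sum_i\omega_i|\tau-\tau_i|$, with rational $\omega_i\in[0,1]$. Its linear part is absorbed by the two extreme terms.

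For every $j<j'$ and every $i$, add the balanced point

$$u_{jj'i}:=\omega_i\big(L(v_j,v_{j'})-\tau_i\alpha/\alpha_0\big)$$

with mass $\varepsilon$. Add $\varepsilon\sum_{j<j'}\big[L(v_j,v_{j'})^2-\frac12\sum_iu_{jj'i}^2\big]$ to $P$. The objective becomes $F=F_0+\varepsilon\Psi$, where

$$\Psi=\sum_{j<j'}\Big[L(v_j,v_{j'})^2+\sum_i\big(\chi(u_{jj'i},b)-u_{jj'i}^2/2\big)\Big].$$

By (9), on $Z^*$ the function $\Psi$ equals a known constant minus $\gamma^2$ times the number of adjacent pairs among the $k$ chosen vertices.

(iv) *Choice of $\varepsilon$.* Let $1/\varepsilon$ be a sufficiently large fixed power of $N$. Then $P(w)\ge(c/k)\|w\|^2$, after decreasing $c$. All sample functionals have Euclidean norm $O(1)$, so $\rho=O(k)$.

Every minimizer of $F$, and every point of $Z^*$, lies in a region $\|w\|\le O(\sqrt k)$. There $|\Psi|$ and its Lipschitz constant are at most some $B=N^{O(1)}$, uniformly in $b$. For small $\varepsilon$, (15) places every minimizer in $(\alpha,b)\in U$ and gives

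$$0\le\min F_0+\varepsilon\min_{Z^*}\Psi-F^*\le\max_{d\ge0}\Big(\varepsilon Bd-\frac ckd^2\Big)=\frac{k\varepsilon^2B^2}{4c}<\frac{\varepsilon\gamma^2}2.$$

Thus $F^*$ determines the largest number of adjacent pairs. This number is $\binom k2$ exactly when the graph has a $k$-clique. An algorithm as in the statement would therefore contradict [21]. □

## 6. Conclusion

For fixed $\rho$, the $L_{ts}$-SVM can be trained to exact global optimality in polynomial time, on arbitrary data and with arbitrary kernels. Three features of the model enter the proof. The squared hinge makes the objective a squared norm minus a convex function. The free offset controls the total curvature of that function. The kink concentrates all nonconvexity at the decision boundary, which the optimal scores avoid by at least $1/(4m)$. Section 5 shows that changing any one of the three can make the problem NP-hard.

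The constants in our exponent are large, and we make no claim of practical speed. Also, fixed $\lambda$ corresponds to $\eta$ of order $1/m$. For fixed $\eta$ the relevant bound is the one in terms of $D$, and Theorem 5.3 excludes a general polynomial bound under ETH. Two questions remain open: how many restarts iteration (7) needs on typical data, and whether multiclass models with one offset per class admit a similar algorithm.
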